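# Elimination of Randomization in Continuous-Time Statistical Decision Theory with Applications to Stochastic Optimization Problems

Claude

*Autonomous unpublished manuscript*

We consider dominated decision problems in which an action path, taken from a Polish space, must be chosen without anticipating a given right-continuous filtration on a separable probability space. We give a necessary and sufficient condition, on the filtration and the path space jointly, for all extreme strategies to be nonrandomized. The same condition characterizes the equivalence of the two methods of randomization and the passage from weak to strong solutions for all stochastic equations. For compact path spaces it characterizes the existence of nonrandomized admissible Bayes strategies for all nonnegative lower semicontinuous losses. For finite parameter sets and bounded losses we also determine when every strategy has a nonrandomized equivalent. Finally, we construct a problem with a compact path space and a continuous loss in which randomization lowers the least risk from nearly one to zero.

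*AMS subject classifications:* 62C05, 62C15, 60G07, 93E20.

*Key words and phrases:* Statistical decision theory, nonanticipative strategy, extreme point, Kuhn's theorem, Tsirelson's equation, strong solution.

## 1. INTRODUCTION

In this paper we determine when randomization can be dispensed with by a statistician who observes and acts in continuous time. For nonsequential problems Balder [2] identified the nonrandomized rules as the extreme points of the compact convex set of all rules, and deduced that every prior has a nonrandomized admissible Bayes rule. He obtained from this an admissible nonanticipative strategy for costs that are additive in time, with no constraint linking different instants, and he pointed to sequential problems as a further field for his approach. Once the loss or the constraints involve the whole action path, one has to know whether the extreme nonanticipative strategies are still nonrandomized. This amounts to asking whether randomizing as one goes along is the same as drawing a nonrandomized strategy at the outset.

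The answer is affirmative in discrete time [1, 15, 20] and for the choice of one stopping time [4, 10, 18]. The closest earlier work is that of Beiglböck and Lacker [5, Sect. 5]. They treat both cases and show that the answer is negative in general, because a stochastic equation may have a weak solution but no strong one. The prototype is Tsirelson's equation [19, 21]. In its simplest form, signs $\sigma_n$ are announced at times decreasing to zero and are tied to observed signs $\varepsilon_n$ by $\sigma_{n+1}=\varepsilon_n\sigma_n$, so that there is no first sign from which to start. We know of no earlier criterion that separates the positive cases from the negative ones.

Our main result, Theorem 5, is such a criterion, and it shows that Tsirelson's mechanism is the only obstruction. It holds for any Polish space of action paths and any right-continuous filtration, fixed in advance, on a separable probability space. A randomized extreme point exists if and only if some nonrandomized strategy reaches, at a stopping time, a position with two properties. First, nonatomic information arrives immediately afterwards. Second, the ways of continuing the action path for an arbitrarily short time cannot be labelled by real numbers in a Borel manner. Thus nonatomicity, which makes randomization superfluous in the theorem of Dvoretzky, Wald and Wolfowitz [9], is here one of the two reasons why it can be indispensable.

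Section 2 contains the model and some examples. In Section 3 we prove the criterion and, for finite parameter sets and bounded losses, an exact continuous-time form of the theorem of [9]. Section 4 contains applications, together with an example in which even approximate elimination of randomization is impossible. The one fact that we need about Borel equivalence relations is derived in an appendix.

## 2. A MODEL FOR DECISIONS IN CONTINUOUS TIME

Let $(X,\mathscr X,\mu)$ be a complete probability space with $L^1(\mu)$ separable. Let $(\mathscr X_t)_{t\ge0}$ be a right-continuous filtration such that $\mathscr X_0$ contains the null sets. Stopping times may take the value $\infty$.

The *action space* is a Polish space $A$, with Borel $\sigma$-algebra $\mathscr A$. It is equipped with continuous *coordinates* $a\mapsto a(r)$, $r\in\mathbb Q_+$, which separate its points and take values in the Hilbert cube $H$. Borel coordinates with values in Polish spaces can always be brought into this form by refining the topology [14, 13.11]. For $t\in[0,\infty]$ we put
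$$\mathscr A_t=\sigma(a(r):r<t),\qquad \varphi(a,b)=\inf\{r:a(r)\ne b(r)\},\qquad N(t,a)=\{b:\varphi(a,b)\ge t\}.$$
Then $\mathscr A_\infty=\mathscr A$, the closed sets $N(t,a)$ are the atoms of $\mathscr A_t$, and $\varphi(a,c)\ge\min(\varphi(a,b),\varphi(b,c))$. We write $\mathscr A_{t+}=\bigcap_{s>t}\mathscr A_s$.

A *strategy* is a transition probability $\delta$ from $X$ into $A$ such that $\delta(\cdot,G)$ is $\mathscr X_t$-measurable for all $t<\infty$ and $G\in\mathscr A_t$. By a monotone class argument,
$$x\mapsto\int Y(x,a)\,\delta(x,da)\ \text{ is $\mathscr X_t$-measurable for bounded $\mathscr X_t\otimes\mathscr A_t$-measurable }Y,\tag{2.1}$$
and likewise for double integrals. Strategies that agree almost everywhere are identified, and their convex class is denoted by $S$. The subclass $D$ of *nonrandomized strategies* consists of those for which $\delta(x)$ is the unit mass at a point $d(x)$. These are extreme points of $S$. We say that $\Gamma\in\mathscr X\otimes\mathscr A$, regarded as a multifunction, *carries* $\delta$ if $\delta(x,\Gamma(x))=1$ a.e.

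For bounded or nonnegative measurable $l$ put
$$I(l,\delta)=\int\mu(dx)\int\delta(x,da)\,l(x,a).$$
We call $\delta$ a *mixture of nonrandomized strategies* if there is a probability measure $\lambda$ on $D$ such that $I(l,\delta)=\int I(l,\cdot)\,d\lambda$ for all bounded measurable $l$. Here $D$ has the $\sigma$-algebra generated by these functionals.

A *decision problem* consists of probability measures $P_\theta=p_\theta\mu$ and measurable losses $l_\theta:X\times A\to[0,\infty]$, for $\theta\in\Theta$. The *risk* is $R(\theta,\delta)=I(p_\theta l_\theta,\delta)$. A loss is *normal* if it is lower semicontinuous in $a$. A *prior* is a positive measure on $\Theta$ for which all risk functions are measurable. Admissibility and the Bayes property always refer to the whole class $S$.

We now introduce the two ingredients of the criterion. Let $\Sigma=\{-1,1\}^{\mathbb N}$. A pair $(t,a)$ with $t<\infty$ is called a *node*. It is *wild* if there are rationals $t_1>t_2>\cdots$ with limit $t$ and a continuous map $f:\Sigma\to N(t,a)$ such that

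(W1) $\varphi(f(\sigma),f(\sigma'))\ge t_n$ whenever $\sigma_k=\sigma'_k$ for all $k\ge n$;

(W2) $\varphi(f(\sigma),f(-\sigma))=t$ for every $\sigma\in\Sigma$.

Otherwise the node is *tame*. The sets $\{b':\varphi(b,b')>t\}$ are called the *germs* at $t$. The Appendix shows that $(t,a)$ is tame precisely when the germs at $t$ in $N(t,a)$ are the level sets of a real Borel function.

A stopping time $\tau$ with $\mu(\tau<\infty)>0$ is *active* if for every $h>0$ there is an $\mathscr X_{\tau+h}$-measurable real random variable whose conditional distribution given $\mathscr X_\tau$ is nonatomic a.e. on $\{\tau<\infty\}$. It is *critical* if it is active and there is $d\in D$ such that $(\tau(x),d(x))$ is wild for almost every $x$ with $\tau(x)<\infty$.

EXAMPLE 1. In a stopping problem $A=[0,\infty]$ and $a(r)=\min(a,r)$. Each $N(t,a)$ contains at most two germs, so all nodes are tame. The same conclusion holds for right-continuous step paths with finitely many jumps in bounded intervals, as used in switching and impulse control. There the germ of $b\in N(t,a)$ is labelled by $b(t)$.

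EXAMPLE 2. Let $A$ be the compact space of real paths that start at $0$ and have Lipschitz constant at most $1$. Every node $(t,a)$ is wild. Indeed, let $f(\sigma)$ follow $a$ up to time $t$, have slope $\sigma_k$ on $(t_{k+1},t_k]$, and be constant after $t_1$.

EXAMPLE 3. Let the filtration be generated by a real Lévy process with a Gaussian part or an infinite Lévy measure. Its increments have nonatomic laws [17, Theorem 27.4]. By the strong Markov property, every stopping time that is finite with positive probability is active.

In contrast, the filtration of a nonexplosive marked point process has no active stopping time. If $T$ is the first jump after $\tau$, then on $\{T>\tau+h\}$ every $\mathscr X_{\tau+h}$-measurable variable agrees with an $\mathscr X_\tau$-measurable one (cf. [13]). Its conditional distribution therefore has an atom wherever $\mu(T>\tau+h\mid\mathscr X_\tau)>0$. This covers ordinary discrete time as well.

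EXAMPLE 4. Suppose that an alarm is seen to go off at an exponential time $T$, and that independent fair signs are observed at the times $T+1/n$. The active stopping times are equal to $T$ wherever they are finite. Let an action consist of a time $s>0$ and of signs announced at the times $s+1/n$. If $s$ is announced when it arrives, one can take $s=T$, and $T$ is critical. If $s$ must be announced at time $0$, the wild nodes are those with $t=s$, and a nonrandomized choice of $s$ almost surely misses $T$. Then there is no critical time, although there are both wild nodes and active times.

*Remark 1.* If the action changes the law of the observations by a density with respect to $\mu$, this density can be absorbed into the loss. Designs in which the action changes the filtration itself are outside our model.

## 3. EXTREME POINTS AND DECISION THEORETICAL RESULTS

We begin with what can be taken over from the nonsequential theory. For compact $A$ we give the transition probabilities the topology $\sigma(L^\infty,L^1(X;C(A)))$ of [2].

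THEOREM 1. (i) *If $A$ is compact, then $S$ is compact and metrizable, and $I(l,\cdot)$ is lower semicontinuous for every normal loss $l$.* (ii) *For arbitrary $A$, if all extreme points of $S$ are nonrandomized, then every strategy is a mixture of nonrandomized strategies.*

*Proof.* (i) For the class of all transition probabilities this is [2, Theorem 1 and Example 1]; metrizability comes from the separability of $L^1(\mu)$. The subclass $S$ is defined by the conditions $\int g(a)\,\delta(\cdot,da)\in L^\infty(\mathscr X_t)$, where $g$ is a continuous function of finitely many coordinates before $t$. These conditions are weak$^*$ closed.

(ii) The coordinates map $A$ Borel isomorphically onto a Borel subset of the compact space $\hat A=H^{\mathbb Q_+}$. Hence $S$ is the face of the corresponding class $\hat S$ on which $I(1_{X\times A},\cdot)=1$. By (i) and Choquet's theorem, $\delta\in S$ is the barycenter of a probability measure $\lambda$ on the extreme points of $\hat S$. The identity $I(l,\delta)=\int I(l,\cdot)\,d\lambda$ holds for $l(x,a)=1_B(x)g(a)$ with $g$ continuous. By a monotone class argument it holds for all bounded measurable $l$. Taking $l=1_{X\times A}$, we see that $\lambda$ is concentrated on the extreme points of $S$, hence on $D$. ∎

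We shall use two tools. The first is measurable selection [6, Theorems III.22, III.23]. If $\tau$ is a stopping time, $W$ is Polish and $K\in\mathscr X_\tau\otimes\mathscr B(W)$, then the projection of $K$ on $X$ belongs to $\mathscr X_\tau$, and on this projection $K$ has an $\mathscr X_\tau$-measurable selector.

The second is a jointly measurable conditional probability. Enumerate as $G_1,G_2,\dots$ the finite intersections of sets $\{a:a(r)\in O\}$, with $O$ in a countable base of $H$. Let $r_j$ be the largest time involved in $G_j$. The sets $G_j$ with $r_j<t$ form a $\pi$-system that generates $\mathscr A_t$. Let $M$ be the Polish space of probability measures on $A$. For $\rho\in M$ define
$$k_j(\rho,t,a)=\limsup_n\ \rho(G_j\cap C_n)/\rho(C_n),$$
where $0/0=0$ and $C_n$ is the atom containing $a$ of the algebra generated by the $G_i$ with $i\le n$ and $r_i<t$. By martingale convergence, $k_j(\rho,t,\cdot)$ is a version of $\rho(G_j\mid\mathscr A_t)$. The restriction of $k_j$ to $t\le s$ is measurable for the product of the Borel sets in $(\rho,t)$ with $\mathscr A_s$.

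The *onset* of a strategy $\delta$ is
$$\tau(x)=\inf\{r:\ a(r)\text{ is not $\delta(x)$-almost surely constant}\}.$$
It is a stopping time, and it is infinite a.e. if and only if $\delta\in D$.

THEOREM 2. *The onset of an extreme point of $S$ that does not belong to $D$ is critical.*

*Proof.* Let $\delta$ be such a point, let $\tau$ be its onset, and put $Q(dx,da)=\mu(dx)\delta(x,da)$. Call a bounded measurable function $Z$ on $X\times A$ a *perturbation* if $\int Z(x,a)\,\delta(x,da)=0$ and, for all $t$ and $G\in\mathscr A_t$,
$$x\mapsto\int_GZ(x,a)\,\delta(x,da)\quad\text{is $\mathscr X_t$-measurable on }\{\tau<t\}.\tag{3.1}$$
On $\{\tau\ge t\}$ this integral vanishes, because there $\delta(x,G)$ is $0$ or $1$. Hence $(1\pm cZ)\delta\in S$ for small $c>0$. By extremality, *every perturbation vanishes $Q$-a.e.* All perturbations below are set equal to zero where they are not otherwise defined.

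Let $m_x$ be the conditional distribution of $a$ given $\mathscr X_\tau$ under $Q$. Thus $Q=\mu(dx)m_x(da)$ on $\mathscr X_\tau\otimes\mathscr A$.

*Step 1. For almost every $x$ with $\tau(x)<\infty$, the measure $m_x$ is trivial on $\mathscr A_{\tau(x)+}$.*

On $\{\tau<\infty\}$ put
$$Y_j(x,a)=\limsup_nk_j(m_x,\tau(x)+1/n,a),\qquad y_j(x)=\int Y_j(x,a)\,\delta(x,da).$$
By reverse martingale convergence, $Y_j(x,\cdot)$ is a version of $m_x(G_j\mid\mathscr A_{\tau(x)+})$. On $\{\tau<t\}$ the function $Y_j$ is $\mathscr X_t\otimes\mathscr A_t$-measurable. By (2.1) and right continuity, $y_j$ is $\mathscr X_\tau$-measurable and $Y_j-y_j$ is a perturbation. It therefore vanishes $Q$-a.e., and it is $\mathscr X_\tau\otimes\mathscr A$-measurable. So for almost every $x$ all the functions $Y_j(x,\cdot)$ are $m_x$-a.s. constant. Then $\mathscr A_{\tau(x)+}$ is independent of every $G_j$ under $m_x$, hence of itself.

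*Step 2. For almost every $x$ with $\tau(x)<\infty$, the measure $m_x$ vanishes on every germ at $\tau(x)$.*

Let $B\in\mathscr X_\tau$ be the set where this fails. On $B$ select an $\mathscr X_\tau$-measurable $b(x)$ whose germ has positive $m_x$-measure, and put $T(x,a)=\varphi(a,b(x))$. We split this randomized stopping time by means of
$$Z(x,a)=\int\operatorname{sgn}\big(T(x,a)-T(x,a')\big)\,\delta(x,da'),\qquad x\in B,$$
where $\operatorname{sgn}(\infty-\infty)=0$. By antisymmetry $Z(x,\cdot)$ has integral zero.

For $G\in\mathscr A_t$ write the integral in (3.1) as a double integral. The pairs with $T(x,a)\ge t$ and $T(x,a')\ge t$ contribute nothing, because $1_G$ is constant on $N(t,b(x))$ and the sign is antisymmetric. Hence $T$ may be replaced by $\min(T,t)$, which is $\mathscr X_t\otimes\mathscr A_t$-measurable on $B\cap\{\tau<t\}$. So $Z$ is a perturbation, and it vanishes. Now
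$$\int Z\arctan T\,d\delta(x)=\tfrac12\iint\big|\arctan T(x,a)-\arctan T(x,a')\big|\,\delta(x,da)\,\delta(x,da').$$
Thus for almost every $x\in B$ the function $T(x,\cdot)$ is $\delta(x)$-a.s. equal to a constant $T_0(x)$. Then $\delta(x)$ is concentrated on $N(T_0(x),b(x))$, so that $T_0(x)\le\tau(x)$. Consequently
$$0=Q(x\in B,\ T>\tau)=\int_Bm_x\{a:\varphi(a,b(x))>\tau(x)\}\,\mu(dx),$$
and $\mu(B)=0$.

*Step 3. The time $\tau$ is active.*

For $\rho,\rho'\in M$ put $\Phi(\rho,\rho')=\inf\{r_j:\rho(G_j)\ne\rho'(G_j)\}$. Then $\Phi(\rho,\rho')\ge t$ if and only if the two measures agree on $\mathscr A_t$. Let $\nu_x$ be the conditional distribution, given $\mathscr X_\tau$, of the $M$-valued random variable $\delta(\cdot)$. Let $B\in\mathscr X_\tau$ be the set of $x$ with $\tau(x)<\infty$ for which some $\rho\in M$ satisfies
$$\nu_x\{\rho':\Phi(\rho',\rho)>\tau(x)\}>0.$$
We claim that $\mu(B)=0$. On $B$ select such a $\rho_x$ in an $\mathscr X_\tau$-measurable way, and put
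$$T(x)=\Phi(\delta(x),\rho_x),\qquad Z_j(x,a)=k_j(\rho_x,T(x),a)-\rho_x(G_j).$$
The function $Z_j(x,\cdot)$ is $\mathscr A_{T(x)}$-measurable, and $\delta(x)=\rho_x$ on $\mathscr A_{T(x)}$. So its integral is zero.

On $B\cap\{\tau<t\}$ both $\rho_x$ and $\min(T,t)$ are $\mathscr X_t$-measurable. On the part where $T<t$, the function $Z_j$ is $\mathscr X_t\otimes\mathscr A_t$-measurable, and (2.1) applies. On the part where $T\ge t$, the integral in (3.1) equals $\rho_x(G\cap G_j)-\rho_x(G)\rho_x(G_j)$. Hence every $Z_j$ is a perturbation, and it vanishes.

If $r_j<T(x)$, then $k_j(\rho_x,T(x),\cdot)=1_{G_j}$ almost surely for $\rho_x$, and therefore for $\delta(x)$. The vanishing of $Z_j$ now gives $\delta(x,G_j)\in\{0,1\}$. Thus $T\le\tau$ a.e. on $B$, that is,
$$\int_B\nu_x\{\rho':\Phi(\rho',\rho_x)>\tau(x)\}\,\mu(dx)=0.$$
This proves the claim.

For $h>0$ consider the $\mathscr X_{\tau+h}$-measurable variable
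$$\big(\delta(x,G_j)\,1_{\{r_j<\tau(x)+h\}}\big)_j\in[0,1]^{\mathbb N}.$$
Its conditional distribution given $\mathscr X_\tau$ is the image of $\nu_x$ under a map whose nonempty fibers have the form $\{\rho':\Phi(\rho',\rho)\ge\tau(x)+h\}$. By the claim it is nonatomic a.e. on $\{\tau<\infty\}$. A Borel isomorphism makes the variable real.

*Step 4. A nonrandomized strategy reaches a wild node at $\tau$.*

On $\{\tau>r\}$ let $\alpha_r(x)$ be the almost sure value of $a(r)$ under $\delta(x)$. It is both $\mathscr X_r$- and $\mathscr X_\tau$-measurable on that set. Hence
$$K=\{(x,a):a(r)=\alpha_r(x)\text{ for all }r<\tau(x)\}$$
belongs to $\mathscr X_\tau\otimes\mathscr A$, and it carries $\delta$. Let $d$ be an $\mathscr X_\tau$-measurable selector of $K$. The coordinate $d(x)(r)$ is $\mathscr X_r$-measurable on $\{\tau\le r\}$ and equals $\alpha_r(x)$ elsewhere. So $d\in D$.

For almost every $x$ with $\tau(x)<\infty$, the measure $m_x$ is concentrated on $K(x)=N(\tau(x),d(x))$. By Steps 1 and 2 it is trivial on $\mathscr A_{\tau(x)+}$ and vanishes on germs. By the last assertion of the theorem in the Appendix, the node $(\tau(x),d(x))$ is wild. ∎

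For the converse we need signs for which Tsirelson's equation cannot be solved, however much else is observed. The following lemma is a form of the familiar fact that a generic cocycle is not a coboundary.

LEMMA 3. *On a probability space with separable $L^1$, let $\mathscr Y_1\supset\mathscr Y_2\supset\cdots$ be $\sigma$-algebras with intersection $\mathscr Y$. For each $n$ let $\eta_{n,1},\eta_{n,2},\dots$ be $\mathscr Y_n$-measurable signs with $E[\eta_{n,i}\eta_{n,k}\mid\mathscr Y]=0$ for $i\ne k$. Then one can choose $\varepsilon_n\in\{1,\eta_{n,1},\eta_{n,2},\dots\}$ so that the products $e_n=\varepsilon_1\cdots\varepsilon_{n-1}$ have the following property. If $y\in L^1$, the set $C$ is measurable, and each $ye_n$ agrees on $C$ with a $\mathscr Y_n$-measurable function, then $y=0$ a.e. on $C$.*

*Proof.* We shall arrange that
$$\big\|E[ye_n\mid\mathscr Y_n]\big\|_1\to0\qquad\text{for every }y\in L^1.\tag{3.2}$$
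Whatever the choice of the $\varepsilon_n$, these norms are nonincreasing in $n$ and bounded by $\|y\|_1$.

Let $(y_j)$ be a sequence of bounded functions, dense in $L^1$, in which each term occurs infinitely often. Put $n_1=1$, and suppose that $\varepsilon_n$ has been chosen for $n<n_j$. By Bessel's inequality for the conditional expectation,
$$E[y_je_{n_j}\eta_{n_j,k}\mid\mathscr Y]\to0\quad\text{in }L^2\text{ as }k\to\infty.$$
So we can choose $\varepsilon_{n_j}$ with $\|E[y_je_{n_j}\varepsilon_{n_j}\mid\mathscr Y]\|_1<1/j$. By reverse martingale convergence, the same inequality holds with $\mathscr Y_{n_{j+1}}$ in place of $\mathscr Y$ for some $n_{j+1}>n_j$. Put $\varepsilon_n=1$ for $n_j<n<n_{j+1}$. This gives (3.2) for every $y_j$, hence for all $y$.

If $ye_n$ agrees on $C$ with a $\mathscr Y_n$-measurable function, then $\|E[1_Cye_n\mid\mathscr Y_n]\|_1=\|1_Cy\|_1$. Now apply (3.2) to $1_Cy$. ∎

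THEOREM 4. *Let $\tau$ be critical. Then there is $\Gamma\in\mathscr X\otimes\mathscr A$, with two-point sections on $\{\tau<\infty\}$ and one-point sections elsewhere, that carries exactly one strategy. This strategy is uniform on the sections, it is an extreme point of $S$, and its onset is $\tau$.*

*Proof.* Let $d$ be as in the definition of a critical time, and put $B=\{\tau<\infty\}$. We first select the witnesses of wildness measurably. Consider the set of all
$$(x,f,(t_n))\in B\times C(\Sigma,A)\times\mathbb Q_+^{\mathbb N}$$
such that $f$ and $(t_n)$ witness that $(\tau(x),d(x))$ is wild. The range condition says that $f(\sigma)(r)=d(x)(r)$ for all $\sigma$ and all $r<\tau(x)$, and $d(x)(r)$ is $\mathscr X_\tau$-measurable on $\{r<\tau\}$. Condition (W1) is closed. Given the range condition, (W2) says that for every rational $s>\tau(x)$ we have $\varphi(f(\sigma),f(-\sigma))<s$ for all $\sigma$. For each $s$ this is an open condition on $f$, since $\Sigma$ is compact. So the set belongs to the product of $\mathscr X_\tau$ with the Borel sets, and we obtain $\mathscr X_\tau$-measurable witnesses $f_x$ and $t_n(x)$.

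Put $t_n=\infty$ outside $B$. The $t_n$ are stopping times that decrease to $\tau$. Let $\mathscr Y_n$ be the trace of $\mathscr X_{t_{n+1}}$ on $B$. By right continuity, $\mathscr Y=\bigcap_n\mathscr Y_n$ is the trace of $\mathscr X_\tau$.

Fix $n$, and partition $B$ according to the least $k$ with $\tau+1/k\le t_{n+1}$. On each piece take the variable provided by the activity of $\tau$ for $h=1/k$, and apply its conditional distribution function. The result is $\mathscr Y_n$-measurable and conditionally uniform given $\mathscr Y$. Its binary digits provide signs $\eta_{n,k}$ as in Lemma 3. Let $\varepsilon_n$ and $e_n$ be given by that lemma, applied on $B$.

Define $\mathscr Y_n$-measurable elements $\sigma^n(x)$ of $\Sigma$ by
$$\sigma^n_k=1\quad(k\le n),\qquad\sigma^n_k=\varepsilon_n\cdots\varepsilon_{k-1}\quad(k>n).$$
Since $\sigma^1_k=e_n\sigma^n_k$ for $k\ge n$, condition (W1) gives
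$$\varphi\big(f_x(\pm\sigma^1),f_x(\pm e_n\sigma^n)\big)\ge t_n.\tag{3.3}$$
Put $\Gamma(x)=\{f_x(\sigma^1),f_x(-\sigma^1)\}$ on $B$ and $\Gamma(x)=\{d(x)\}$ elsewhere. Let $\delta(x)$ be uniform on $\Gamma(x)$.

We check that $\delta\in S$. Let $G\in\mathscr A_t$. On $\{\tau\ge t\}$ we have $\delta(x,G)=1_G(d(x))$. On $\{\tau<t\}$ let $n$ be the least index with $t_{n+1}<t$. Then either $n=1$ or $t_n\ge t$, and in both cases
$$\delta(x,G)=\tfrac12\big[1_G(f_x(\sigma^n))+1_G(f_x(-\sigma^n))\big].$$
The index $n$, the map $f_x$ and the sequence $\sigma^n$ are $\mathscr X_t$-measurable on $\{\tau<t\}$. So $\delta$ is a strategy. By (W2) its onset is $\tau$.

Now let $\delta'$ be any strategy carried by $\Gamma$. On $B$ put
$$y(x)=\delta'(x,\{f_x(\sigma^1)\})-\delta'(x,\{f_x(-\sigma^1)\}).$$
By (W2) the atoms $N(t_{n+1},f_x(\pm\sigma^n))$ are distinct. Hence (3.3) yields
$$ye_n=\delta'\big(x,N(t_{n+1},f_x(\sigma^n))\big)-\delta'\big(x,N(t_{n+1},f_x(-\sigma^n))\big).$$
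The right side is $\mathscr Y_n$-measurable, as we see by applying (2.1) on each set $\{t_{n+1}=r\}$. By Lemma 3, $y=0$, so $\delta'=\delta$. Since the strategies carried by $\Gamma$ form a face of $S$, the strategy $\delta$ is extreme. ∎

Theorems 2 and 4 say that the critical times are exactly the onsets of the randomized extreme points. We can now give the main result.

THEOREM 5. *The following statements are equivalent.*

(i) *There is no critical stopping time.*

(ii) *The extreme points of $S$ are the nonrandomized strategies.*

(iii) *Every strategy is a mixture of nonrandomized strategies.*

(iv) *Every set in $\mathscr X\otimes\mathscr A$ that carries a strategy carries a nonrandomized strategy.*

*If $A$ is compact, they are also equivalent to:*

(v) *In every decision problem with normal losses, every prior has a nonrandomized admissible Bayes strategy.*

*If* (i) *fails, there is a bounded loss, continuous in $a$ and independent of $\theta$, with the following property. For every family $(P_\theta)$ whose common null sets are those of $\mu$, no nonrandomized strategy is admissible.*

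*Proof.* Theorem 2 shows that (i) implies (ii), and Theorem 1 that (ii) implies (iii). To pass from (iii) to (iv), take for $l$ the indicator of the set. By Theorem 4, (iv) implies (i).

Suppose that (i) fails. With $\Gamma$ as in Theorem 4, let $l(x,a)=\min(1,\operatorname{dist}(a,\Gamma(x)))$. The strategy carried by $\Gamma$ has risk zero. Every $d\in D$ leaves $\Gamma$ on a set of positive $\mu$-measure, so it has positive risk for some $\theta$. This proves the last assertion. With the single measure $\mu$, it also shows that (v) implies (i).

It remains to derive (v) from (ii), which we do by the argument of [2, Theorem 4]. By Theorem 1 and Fatou's lemma, the risks and the Bayes risk are lower semicontinuous affine functions from $S$ into $[0,\infty]$. The minimizers of such a function on a nonempty compact face form a nonempty compact face. Start with the face of Bayes strategies, well-order $\Theta$, and minimize the functions $R(\theta,\cdot)$ in succession, taking intersections at limit stages. The final face has an extreme point $d$, which belongs to $D$ by (ii). If $R(\cdot,\delta)\le R(\cdot,d)$, then by transfinite induction $\delta$ lies in all these faces. Hence $R(\cdot,\delta)=R(\cdot,d)$, and $d$ is admissible. ∎

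*Remark 2.* Statement (v) concerns all normal losses. For a restricted class, nonrandomized solutions may exist in spite of critical times. The unconstrained additive costs of [2, Theorem 5] are an instance.

We turn to the exact reproduction of risk functions. In the nonsequential case nonatomicity suffices for this [3, 9, 11]. In continuous time the complete answer is as follows. Note that $\varphi(d,d')$ is a stopping time for all $d,d'\in D$.

THEOREM 6. *The following statements are equivalent.*

(i) *In every decision problem with finite $\Theta$ and bounded losses, every strategy has the same risk function as some nonrandomized strategy.*

(ii) *There is no critical stopping time, and for all $d,d'\in D$, with $T=\varphi(d,d')$, the $\sigma$-algebra $\mathscr X_T$ has no $\mu$-atom contained in $\{T<\infty\}$.*

*Proof.* Assume (ii). By Theorem 5(iii) and monotone convergence, every risk vector is the mean of a probability measure on the set of nonrandomized risk vectors. Since $\Theta$ is finite, it lies in the convex hull of that set. So it suffices to show that the set is convex.

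Given $d,d'\in D$ and $B\in\mathscr X_T$, let $d_B$ equal $d$ on $B$ and $d'$ elsewhere. Then $d_B\in D$: the two paths agree before $t$ on $\{T\ge t\}$, and $B\cap\{T<t\}\in\mathscr X_t$. The map $B\mapsto R(\cdot,d_B)-R(\cdot,d')$ is a vector measure on $\mathscr X_T$. It is absolutely continuous with respect to the restriction of $\mu$ to $\{T<\infty\}$, and therefore nonatomic. By Lyapunov's theorem its range is convex. This proves (i).

Conversely, assume (i). A critical time is excluded by the loss constructed in the proof of Theorem 5. Suppose that $B\subset\{T<\infty\}$ is an atom of $\mathscr X_T$. Take $P_1=P_2=\mu$, and let $l_1$ and $l_2$ be the indicators of the graphs of $d$ and $d'$ over $B$. The average of the strategies $d$ and $d'$ has both risks equal to $\mu(B)/2$. If $d''\in D$ has the same risks, it equals $d$ or $d'$ a.e. on $B$. Then
$$B\cap\{d''=d\}=B\cap\{\varphi(d'',d)>T\}$$
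is a set in $\mathscr X_T$ of measure $\mu(B)/2$, a contradiction. ∎

## 4. SOME APPLICATIONS TO STOCHASTIC EQUATIONS AND OPTIMIZATION PROBLEMS

A stochastic equation with input $x$ and output $a$ can be regarded as a set $\Gamma\in\mathscr X\otimes\mathscr A$. The strategies it carries are its weak solutions in the compatible sense of Kurtz [16], and the nonrandomized ones are its strong solutions. So Theorem 5(iv) says that weak existence always implies strong existence. The criterion simplifies when either the filtration or the path space is allowed to vary.

COROLLARY 7. (a) *For a given $A$, statements* (ii)–(iv) *of Theorem 5 hold for all filtrations if and only if $A$ has no wild node.*

(b) *For a given filtration, they hold for all $A$ if and only if there is no active stopping time. It is enough to test them on the space of Example 2.*

(c) *Let the filtration be generated by a real Lévy process with a Gaussian part or an infinite Lévy measure. Then they hold if and only if $A$ has no wild node. The statements of Theorem 6 hold if and only if, in addition, $\varphi(a,b)>0$ for all $a,b\in A$.*

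*Proof.* A critical time requires both a wild node and an active time. In the setting of (c), a wild node $(t,a)$ makes the constant time $t$ critical, by Example 3 with $d\equiv a$. This gives (a) and the first part of (c). In Example 2 all nodes are wild, so every active time is critical. This gives (b).

Finally, in (c) the $\sigma$-algebra $\mathscr X_0$ is trivial and $\mathscr X_t$ is nonatomic for $t>0$. A stopping time $T$ is constant on an atom of $\mathscr X_T$, so such an atom in $\{T<\infty\}$ must have $T=0$. For $T=\varphi(d,d')$ this can happen if and only if two paths satisfy $\varphi(a,b)=0$. ∎

Thus an equation whose solutions are required to be step paths, as in Example 1, has a strong solution as soon as it has a weak one, whatever the driving noise. The same is true of every equation driven by a nonexplosive marked point process, whatever the path space.

One might still hope that a critical time only prevents the least risk from being attained without randomization. The density theorems of [5] give conclusions of this kind for certain observation processes and unconstrained path spaces. Our last result shows that in general even this fails, by as much as it possibly can. The statistician will merely be asked to repeat the last observation. The chain of polynomials used below resembles one by which Tsirelson obtained a nonstandard filtration; see [7].

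THEOREM 8. *For every $\gamma>0$ there are a filtration generated by finite-valued observations at the times $1/n$, a compact action space, and a continuous loss with values $0$ and $1$, with the following property. Under the single measure $\mu$, some strategy has risk $0$, while every nonrandomized strategy has risk at least $1-\gamma$.*

*Proof.* Let $q_1\ge2$ be a power of $2$ with $3/q_1<\gamma$, and let $q_{n+1}=q_n^2$. Let $F_n$ be the field with $q_n$ elements, and let $U_n$ be the set of polynomials of degree at most $3$ over $F_n$. Since $|U_n|=q_{n+1}^2$, we may identify $U_n$ with the plane $F_{n+1}\times F_{n+1}$.

Let $X$ be the compact space of sequences $x\in\prod_nU_n$ in which every $x_n$ lies on the graph of $x_{n+1}$. A uniform point on the graph of a uniform polynomial is uniform in the plane. Hence there is a measure $\mu$ under which each $x_n$ is uniform and, given $x_{n+1},x_{n+2},\dots$, is uniform on the graph of $x_{n+1}$. Let $x_n$ be observed at time $1/n$. Thus $\mathscr X_{1/n}=\mathscr Y_n$ is the completion of $\sigma(x_k:k\ge n)$, and $\mathscr X_0=\bigcap_n\mathscr Y_n$.

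Let $\eta_k=\pm1$ according as the abscissa of $x_k$ does or does not lie in a fixed half of $F_{k+1}$. This sign is fair and independent of $\mathscr Y_{k+1}$. Apply Lemma 3 with the sequence $\eta_n,\eta_{n+1},\dots$ at stage $n$. Each resulting $\varepsilon_n$ is a continuous function on $X$ that depends only on the coordinates $k\ge n$. Define the compact space
$$A=\{(v,\sigma)\in X\times\Sigma:\ \sigma_{n+1}=\varepsilon_n(v)\sigma_n\text{ for all }n\}.$$
The coordinate at time $1/n$ is $(v_n,\sigma_n)$, and all other coordinates are constant. The loss is $1$ if $v_1\ne x_1$, and $0$ otherwise.

Let $\delta(x)$ be uniform on the two points of $A$ with $v=x$. The law of $(v_k,\sigma_k)_{k\ge n}$ under $\delta(x)$ depends only on $(x_k)_{k\ge n}$. So $\delta$ is a strategy, and its risk is $0$.

Now let $(v,\sigma)$ be a nonrandomized strategy, so that $v_n$ and $\sigma_n$ are $\mathscr Y_n$-measurable. On the set $C=\{v=x\}$ we have $\sigma_1e_n=\sigma_n$ for all $n$. By Lemma 3, $\mu(C)=0$. Therefore $v_1=x_1$ implies, almost surely, that for some $n$ we have $v_n=x_n$ and $v_{n+1}\ne x_{n+1}$.

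Given $\mathscr Y_{n+1}$, the point $x_n$ is uniform among the $q_{n+1}$ points of the graph of $x_{n+1}$. If $v_{n+1}\ne x_{n+1}$, at most three of these points lie on the graph of $v_{n+1}$, and $v_n$ must lie on that graph. Hence
$$\mu(v_1=x_1)\le\sum_{n\ge1}\frac3{q_{n+1}}\le\frac3{q_1}<\gamma.\qquad∎$$

## APPENDIX: CLASSIFICATION OF GERMS

We shall use the following dichotomy of Harrington, Kechris and Louveau [12, Theorem 1.1]. For a Borel equivalence relation on a Polish space, one of two things happens. Either its classes are the level sets of a real Borel function, or there is a continuous map $f_0$ from $\Sigma$ into the space such that $f_0(\sigma)$ and $f_0(\sigma')$ are equivalent exactly when $\sigma$ and $\sigma'$ differ in finitely many places.

THEOREM. *A node $(t,a)$ is tame if and only if there is a Borel function $g:N(t,a)\to\mathbb R$ such that $g(b)=g(b')$ is equivalent to $\varphi(b,b')>t$. In that case every probability measure that is concentrated on $N(t,a)$ and trivial on $\mathscr A_{t+}$ is concentrated on a single germ at $t$.*

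*Proof.* Suppose that $g$ exists and that $f$ satisfies (W1). Then $g\circ f$ is unchanged by finitely many changes of sign. By the zero–one law it is almost surely constant under fair coin tossing. Hence $g(f(\sigma))=g(f(-\sigma))$ for some $\sigma$, and (W2) fails. So the node is tame.

Suppose that $g$ does not exist. The dichotomy gives a map $f_0:\Sigma\to N(t,a)$, which we make uniform by a standard category argument. For rational $r>t$, let $Z_{n,r}$ be the set of $\sigma$ such that $\varphi(f_0(\sigma),f_0(\sigma'))\ge r$ for all $\sigma'$ that agree with $\sigma$ from place $n$ on. This set is closed and invariant under changes in the first $n-1$ places. For fixed $n$ the sets $Z_{n,r}$ cover $\Sigma$. By Baire's theorem one of them contains every sequence in which a certain finite word begins at place $n$.

Put $n_1=1$. Given $n_k$, choose in this way a rational $s_k>t$ and a word $w_k$, and put $n_{k+1}=n_k+|w_k|+1$. Define by concatenation
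$$h(\sigma)=w_1\sigma_1w_2\sigma_2\cdots,\qquad f=f_0\circ h.$$
Then $h(\sigma)\in Z_{n_k,s_k}$ for all $k$. If $\sigma$ and $\sigma'$ agree from place $k$ on, then $h(\sigma)$ and $h(\sigma')$ agree from place $n_k$ on. So (W1) holds for any rationals $t_k\le s_k$ that decrease strictly to $t$. The sequences $h(\sigma)$ and $h(-\sigma)$ differ in infinitely many places, so (W2) holds too. The node is therefore wild.

For the last assertion, extend $g$ by the value $\infty$ outside $N(t,a)$. For every $s>t$ the extension is a Borel function that is constant on the atoms of the countably generated $\sigma$-algebra $\mathscr A_s$. By Blackwell's theorem [8, III.26] it is $\mathscr A_s$-measurable. Hence it is $\mathscr A_{t+}$-measurable, and it is almost surely constant under a measure that is trivial on $\mathscr A_{t+}$. ∎

## REFERENCES

[1] Aumann, R. J. (1964). Mixed and behavior strategies in infinite extensive games. In *Advances in Game Theory*, pp. 627–650. Princeton Univ. Press, Princeton.

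[2] Balder, E. J. (1980). An extension of the usual model in statistical decision theory with applications to stochastic optimization problems. *J. Multivariate Anal.* **10** 385–397.

[3] Balder, E. J. (1985). Elimination of randomization in statistical decision theory reconsidered. *J. Multivariate Anal.* **16** 260–264.

[4] Baxter, J. R., and Chacon, R. V. (1977). Compactness of stopping times. *Z. Wahrsch. Verw. Gebiete* **40** 169–181.

[5] Beiglböck, M., and Lacker, D. (2018). Denseness of adapted processes among causal couplings. arXiv:1805.03185.

[6] Castaing, C., and Valadier, M. (1977). *Convex Analysis and Measurable Multifunctions*. Lecture Notes in Mathematics No. 580. Springer-Verlag, Berlin.

[7] Ceillier, G., and Leuridan, C. (2014). Filtrations at the threshold of standardness. *Probab. Theory Related Fields* **158** 785–808.

[8] Dellacherie, C., and Meyer, P. A. (1975). *Probabilités et Potentiel*. Hermann, Paris.

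[9] Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* **22** 1–21.

[10] Edgar, G. A., Millet, A., and Sucheston, L. (1982). On compactness and optimality of stopping times. In *Martingale Theory in Harmonic Analysis and Banach Spaces*, Lecture Notes in Mathematics No. 939, pp. 36–61. Springer-Verlag, Berlin.

[11] Feinberg, E. A., and Piunovskiy, A. B. (2006). On the Dvoretzky–Wald–Wolfowitz theorem on nonrandomized statistical decisions. *Theory Probab. Appl.* **50** 463–466.

[12] Harrington, L. A., Kechris, A. S., and Louveau, A. (1990). A Glimm–Effros dichotomy for Borel equivalence relations. *J. Amer. Math. Soc.* **3** 903–928.

[13] Jacod, J., and Skorokhod, A. V. (1994). Jumping filtrations and martingales with finite variation. In *Séminaire de Probabilités XXVIII*, Lecture Notes in Mathematics No. 1583, pp. 21–35. Springer-Verlag, Berlin.

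[14] Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer-Verlag, New York.

[15] Kuhn, H. W. (1953). Extensive games and the problem of information. In *Contributions to the Theory of Games II*, pp. 193–216. Princeton Univ. Press, Princeton.

[16] Kurtz, T. G. (2014). Weak and strong solutions of general stochastic models. *Electron. Commun. Probab.* **19**, No. 58.

[17] Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge Univ. Press, Cambridge.

[18] Shmaya, E., and Solan, E. (2014). Equivalence between random stopping times in continuous time. arXiv:1403.7886.

[19] Tsirelson, B. S. (1975). An example of a stochastic differential equation having no strong solution. *Theory Probab. Appl.* **20** 416–418.

[20] Wald, A., and Wolfowitz, J. (1951). Two methods of randomization in statistics and the theory of games. *Ann. of Math.* **53** 581–586.

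[21] Yor, M. (1992). Tsirel'son's equation in discrete time. *Probab. Theory Related Fields* **91** 135–152.
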